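# A Short Proof that Undirected Graphs and Directed Acyclic Graphs are Incomparable in Representation Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Ur and Paz showed that some undirected graphs (UG's) require exponentially many directed acyclic graphs (DAG's) for the exact representation of their independence statements, and that some DAG's require exponentially many UG's. A short proof of both statements is given, directly from the definitions. It recovers their bound of $2^n$ DAG's for a UG with $4n$ vertices. For a DAG with $4n+1$ vertices it raises their bound from $2^n$ to $4^n-1$ UG's, and the DAG used is an oriented tree.

## 1 Introduction

A graph whose vertices are random variables encodes statements of the form "$X$ is independent of $Y$ given $Z$". A UG does this through separation and a DAG through $d$-separation. When one graph cannot hold all the required statements, they can be distributed over several graphs. Ur and Paz [8] proved that replacing one graph of either kind by graphs of the other kind may take exponentially many of them.

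The purpose of this paper is to simplify their proof, which is the only earlier one known to us. That proof relies on the moralization theorem of Lauritzen et al. [4] and on derivations from independence axioms. Here each direction rests on one short lemma. We write down a statement for each of exponentially many sets $S$, and recover $S$ from any graph of the representation that holds this statement. A DAG reveals $S$ by the *order* of its vertices, and a UG reveals $S$ by the *set* of its vertices. For general background see Pearl [5], chapter 3.

## 2 Preliminaries and Definitions

### 2.1 Triplets

A *triplet* $(X,Z,Y)$ consists of three disjoint finite sets, with $X$ and $Y$ nonempty. We call $X$ and $Y$ its *sides* and $Z$ its *middle*. Juxtaposition denotes union, and a single element stands for the set containing it.

For $S\subseteq\{1,\dots,n\}$ we write $\bar S$ for the complement of $S$ and $A_S$ for $\{a_i: i\in S\}$. The sets $B_S$, $C_S$, $D_S$ are defined likewise.

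### 2.2 Representation by UG's and DAG's

A path has no repeated vertices, and in a DAG it may traverse arcs in either direction. An inner vertex of a path in a DAG is a *collider* if both of its arcs on the path point to it, and a *non-collider* otherwise.

**Definitions:**

1. In a UG, a set $Z$ *blocks* a path if it contains a vertex of the path.
2. In a DAG, $Z$ *blocks* a path if it contains a non-collider of the path, or if the path has a collider $v$ such that $Z$ contains neither $v$ nor a descendant of $v$.
3. A graph of either kind *represents* $(X,Z,Y)$ if all elements of $XZY$ are vertices of the graph and $Z$ blocks every path between $X$ and $Y$.

In every DAG we fix a linear order of the vertices in which each arc leads from a *lower* vertex to a *higher* one. Then the descendants of a vertex are higher than it, and the highest vertex of a path is either an end or a collider.

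### 2.3 Representation by Sets of Graphs

A set $K$ of graphs *represents* a graph $G$ if the triplets represented in $G$ are exactly those represented in at least one member of $K$. As in [8] and [6], the members of $K$ may have different vertex sets.

Call $H$ *sound* for $G$ if every triplet over the vertices of $G$ that is represented in $H$ is also represented in $G$. If $K$ represents $G$, then every member of $K$ is sound for $G$.

## 3 Comparison of the Two Representations

There are two familiar small obstacles to translating between UG's and DAG's: the undirected cycle of length four, and the DAG $a\to c\leftarrow p$. Taking $n$ copies of each is enough for the main result.

**Theorem:** Let $n\ge1$.

(a) There is a UG with $4n$ vertices such that every set of DAG's representing it has at least $2^n$ members.

(b) There is a DAG with $2n+1$ vertices, an oriented tree, such that every set of UG's representing it has at least $2^n-1$ members.

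Part (a) is Corollary 5 of [8]. Part (b), applied with $2n$ in place of $n$, gives a DAG with $4n+1$ vertices that requires at least $4^n-1$ UG's. This exceeds the bound $2^n$ obtained for that number of vertices in Corollary 8 of [8].

### 3.1 The UG $W(n)$

As in [8], let $W(n)$ consist of $n$ disjoint cycles
$$a_i - b_i - c_i - d_i - a_i,\qquad 1\le i\le n .$$
For $S\subseteq\{1,\dots,n\}$ put
$$t(S)=(A_SB_{\bar S},\ \ B_SD_SA_{\bar S}C_{\bar S},\ \ C_SD_{\bar S}).$$
In each cycle, two opposite vertices lie on different sides of $t(S)$ and the other two lie in its middle. Hence $W(n)$ represents $t(S)$.

**Lemma 1:** Let a DAG $H$ be sound for a UG $G$ and represent a triplet $(X,Z,Y)$ over the vertices of $G$. Let $x - z - y$ be a path in $G$ with $x\in X$, $z\in Z$, $y\in Y$. Then, in $H$, $z$ is not higher than both $x$ and $y$.

**Proof:** Suppose it is. Call a vertex of $H$ *low* if it is lower than $z$, and let $Z'$ be the set of low vertices of $Z$. The path $x-z-y$ of $G$ avoids $Z'$. By soundness, $H$ also has a path $P$ from $x$ to $y$ that $Z'$ does not block.

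The highest vertex of $P$ is low. Otherwise it would differ from $x$ and $y$ and so be a collider; neither it nor any of its descendants would be low, and $Z'$ would block $P$.

Thus all of $P$ is low, and enlarging $Z'$ to $Z$ adds no vertex of $P$. By definition, adding vertices outside a path cannot block it. So $Z$ does not block $P$, although $H$ represents $(X,Z,Y)$. This is a contradiction. □

**Corollary 2:** A set $K$ of DAG's representing $W(n)$ has at least $2^n$ members.

**Proof:** Let $H\in K$ represent $t(S)$. By Lemma 1, no vertex in the middle of $t(S)$ is the highest vertex of its cycle. Therefore
$$S=\{\,i:\ \text{the highest of } a_i,b_i,c_i,d_i \text{ in } H \text{ is } a_i \text{ or } c_i\,\}.$$
So $H$ determines $S$, and the $2^n$ sets $S$ require different members of $K$. □

### 3.2 The DAG $T(n)$

Let $T(n)$ have the $2n+1$ vertices $p,a_1,\dots,a_n,c_1,\dots,c_n$ and the arcs
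$$a_i\to c_i\leftarrow p,\qquad 1\le i\le n .$$

```
a1      a2      a3
|       |       |
v       v       v
c1      c2      c3
^       ^       ^
|       |       |
+------ p ------+
```

*Fig. 1: The DAG $T(3)$*

The only path from $a_i$ to $p$ is $a_i\to c_i\leftarrow p$. Since $c_i$ has no descendants, a set blocks this path exactly when it omits $c_i$. Hence, for every nonempty $S\subseteq\{1,\dots,n\}$, $T(n)$ represents
$$u(S)=(A_S,\ C_{\bar S},\ p).$$

**Lemma 3:** If a UG $H$ is sound for $T(n)$ and represents $u(S)$, then
$$S=\{\,i:\ c_i \text{ is not a vertex of } H\,\}.$$

**Proof:** If $i\notin S$, then $c_i$ occurs in $u(S)$ and so is a vertex of $H$. Let $i\in S$. If $c_i$ were a vertex of $H$, then $H$ would represent $(A_S,\,C_{\bar S}\,c_i,\,p)$, because in a UG a larger set blocks at least the same paths. But $T(n)$ does not represent this triplet, since its middle does not block $a_i\to c_i\leftarrow p$. This contradicts soundness. □

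**Corollary 4:** A set $K$ of UG's representing $T(n)$ has at least $2^n-1$ members.

**Proof:** By Lemma 3, the $2^n-1$ nonempty sets $S$ require different members of $K$. □

Corollaries 2 and 4 prove the theorem.

## 4 Remarks

**Remark 4.1** The graph $W(n)$ and the triplets $t(S)$ are due to Ur and Paz [8]. So is the plan of finding many triplets no two of which fit in one sound graph.

For part (a), they first show by moralization that every edge of $W(n)$ appears as an arc of $H$. They then apply weak union, examine the orientation of a cycle, and moralize a second time. Lemma 1 replaces these steps.

For part (b), they use a DAG with $4n+1$ vertices and $8n-4$ arcs, and verify its triplets by moralization. They then insert three omitted vertices, one after another, into the *sides* of a triplet. Each insertion uses a derived transitivity axiom and splits into two cases. Lemma 3 inserts a single omitted vertex into the *middle*. This removes the case analysis and allows a tree to serve as the example.

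**Remark 4.2** Lemma 1 is a variant of the known fact that a minimal $d$-separator consists of ancestors of the vertices it separates. See Acid and de Campos [1, Proposition 2], who prove it by moralization, and Tian, Paz and Pearl [7]. The idea of trimming $Z$ to a subset $Z'$ comes from that work. None of those results is assumed above.

**Remark 4.3** The proofs use only that the members of $K$ are sound and that together they represent the triplets $t(S)$, respectively $u(S)$. Both bounds therefore remain valid if the members of $K$ may have any finite number of auxiliary (hidden) vertices, with the triplets that mention such vertices disregarded.

**Remark 4.4** Lemma 1 also raises the bound in part (a) to $\binom{2n}{n}\ge 4^n/(2n+1)$, for a different UG with $4n$ vertices. Join two cliques $\{a_1,\dots,a_{2n}\}$ and $\{b_1,\dots,b_{2n}\}$ by the edges $a_i-b_i$. This is a known example of a graph with many minimal separators (see [3]), and a similar construction serves for another lower bound in [2].

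For each $n$-element set $S\subset\{1,\dots,2n\}$, with complement $\bar S$, the graph represents $(A_S,\,A_{\bar S}B_S,\,B_{\bar S})$: no edge joins the two sides, and all other vertices are in the middle. Suppose that one sound DAG represents the triplets of two different such sets $S$ and $R$. Choose $i\in S\setminus R$ and $j\in R\setminus S$, and consider the cycle
$$a_i-b_i-b_j-a_j-a_i .$$
By Lemma 1, the triplet of $S$ forces its highest vertex to be $a_i$ or $b_j$, while the triplet of $R$ forces it to be $a_j$ or $b_i$. This is impossible, so each of the $\binom{2n}{n}$ sets requires its own DAG.
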